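# Polylogarithmic-cost integrators for aggregation kinetics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the Smoluchowski equations with a source of monomers can be solved up to time $T$, with error at most $\varepsilon$ in the entire mass distribution, in a number of bit operations polynomial in $\ln(T/\varepsilon)$. A solver that stores the cluster densities individually needs at least of order $T^{2/(1-\lambda)}$ of them, where $\lambda$ is the homogeneity of the kernel. The result holds for the kernels $i^\mu j^\nu+i^\nu j^\mu$ with $\mu,\nu\ge0$ and $\mu+\nu\le 1/2$, and for a second family that contains the Brownian kernel. For these kernels we also give an explicit autonomous system of $O(\ln^{10}(T/\varepsilon))$ quadratic differential equations that reproduces all densities. For a much wider class of analytic kernels, we prove that the trajectory stays within $\varepsilon$ of a linear space of that dimension. No scaling hypothesis or training data are used.

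## I. Introduction

Aerosols, colloids, polymers and planetary dust grow by repeated mergers of clusters. Their mean-field description is the infinite system of Smoluchowski equations [1, 2]. When monomers are supplied continuously, the range of occupied sizes grows like a power of time, while the small clusters keep reacting at rates of order one. Long simulations are therefore both large and stiff.

Fast solvers reduce the cost of one time step for $N$ sizes to $O(N\log N)$ by low-rank decomposition [3], or to $O(N\log^2N)$ for more general kernels [4]. Sectional methods [5] use fewer unknowns, but their known error bounds are of low algebraic order [6]. There is also evidence of much stronger compressibility. Timokhin, Matveev, Tyrtyshnikov and Smirnov found small reduced bases numerically, and pointed out that error control was missing [7]. Matveev and Smirnov bounded the tensor ranks of the power laws that appear in asymptotic solutions [8].

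Our starting point is the work of Lukashevich, Tyukin and Brilliantov [9]. They fitted the size distribution with a few time-dependent parameters and extrapolated those parameters by small neural networks. Their aim was an integrator whose cost barely depends on the horizon or on the system's size. Their experiments support this aim for the kernels $1$, $(ij)^{0.2}$ and $i^{0.5}+j^{0.5}$. Their error bound, however, is conditional on approximation and identifiability properties of the solution, and it grows exponentially with the horizon.

In this work we prove that such an integrator exists for all three kernels, at any prescribed accuracy. Its total cost is polylogarithmic in $T/\varepsilon$. The construction has four steps.

- We show that the distribution is very smooth in the size variable, uniformly in time. All densities can then be recovered from a few values of the generating function.
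- We find a Hilbert norm in which the equations, linearized along the true solution, are dissipative. Projecting in this norm gives a small reduced system.
- We show that the solution is very smooth on the scale of $\ln t$, so that it can be extrapolated over a geometric sequence of time intervals.
- We correct each extrapolation by one linear least-squares problem, in a way that prevents errors from multiplying.

To our knowledge, no polylogarithmic bound on the dimension or on the cost was previously known for a non-solvable kernel.

Section II states the assumptions and the results on dimensionality reduction. Section III describes the integrator and states the main theorem. Section IV discusses the limitations and Section V concludes. All proofs are in the Appendix.

## II. Dimensionality reduction for aggregation processes

### A. Aggregation processes

We consider the problem studied in [9]:
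$$
\dot c_k=\frac12\sum_{i+j=k}K_{ij}c_ic_j-c_k\sum_{j\ge1}K_{kj}c_j+\delta_{k,1},\qquad c_k(0)=\delta_{k,1},
\tag{1}
$$
where $K_{ij}=K(i,j)$. With unit sequences $\mathbf e_k$, it reads $\dot c=Q(c,c)+\mathbf e_1$, where
$$
Q(g,h)=\frac12\sum_{i,j}K_{ij}\,g_ih_j\,(\mathbf e_{i+j}-\mathbf e_i-\mathbf e_j).
$$

**Assumption 1 [Local analytic kernels].** There are exponents $\mu\le\nu$ with $|\mu+\nu|<1$ and $\nu-\mu<1$, and constants $C_0,\omega>0$, such that:

- $K$ is symmetric and holomorphic for $|\arg x|,|\arg y|<\omega$, and $|K(x,y)|\le C_0(|x|^\mu|y|^\nu+|x|^\nu|y|^\mu)$ there;
- $K(x,y)\ge C_0^{-1}(x^\mu y^\nu+x^\nu y^\mu)$ for $x,y>0$.

The condition $\nu-\mu<1$ is the locality condition known from the theory of stationary states [10]. We put
$$
\lambda=\mu+\nu,\qquad \kappa=\frac{1+\lambda}2,\qquad s(t)=(1+t)^{1/(1-\kappa)} .
$$
The function $s(t)$ is the expected size of the largest typical clusters [11].

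Since $K_{ij}\le C(i+j)$, the moments $M_j=\sum_k k^jc_k$ obey $\dot M_j\le C_jM_1M_j+1$. The usual truncation argument [12] gives a unique nonnegative global solution whose moments are all locally bounded. We denote it by $c$. It is smooth in time in every polynomially weighted $\ell^1$ space.

Errors are measured in the mass norm
$$
|h|=\sum_kk|h_k|,\qquad\text{for which}\quad |c(t)|=1+t .
$$
Throughout, $T\ge2$, $0<\varepsilon\le\frac12$ and $L=\ln(T/\varepsilon)$. The letter $C$ denotes sufficiently large constants that depend only on the kernel.

### B. Truncated aggregation equations

Lemma 1 of the Appendix gives $\sum_{k\le N}kc_k(t)\le CN^{1-\kappa}$ for all $t$. An approximation supported on $k\le N$ therefore has error at least $1$ at time $T$ unless
$$
N\ge C^{-1}T^{2/(1-\lambda)} .
$$
For the three kernels of [9], these powers are $T^2$, $T^{10/3}$ and $T^4$. This lower bound applies to every method that stores the densities individually, however quickly it evaluates $Q$.

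### C. Parametrization of the solution

For a real sequence $h$, let
$$
\phi_h(q)=\sum_kh_k(1-e^{-qk}),\qquad q>0 .
$$
This transform is the standard tool for the solvable kernels [13]. We use its values as the parameters of the solution. Let $X_k$ be the largest power of two not exceeding $k$.

**Theorem 1 [Parametrization, uniformly in time].** *Let Assumption 1 hold. For every integer $n\ge1$ there are $m\le Cn^9$ and real numbers $\alpha_l(k)$, with $\sum_{l=1}^m|\alpha_l(k)|\le C^m$, such that*
$$
\Big|c_k(t)-\sum_{l=1}^m\alpha_l(k)\,\phi_{c(t)}(l/X_k)\Big|\le Ce^{-n}\qquad\text{for all }k\ge1,\ t\ge0 .
$$
*The $\alpha_l(k)$ can be computed to $b$ binary places in time polynomial in $n$, $b$ and $\ln k$.*

Take $N_0=\lceil C s(T)L\rceil$, and then $n=\lceil CL\rceil$. Define the linear reconstruction map by
$$
(\mathcal Rh)_k=\sum_{l=1}^m\alpha_l(k)\,\phi_h(l/X_k)\quad(k<N_0),\qquad(\mathcal Rh)_k=0\quad(k\ge N_0).
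$$

**Corollary 1 [Dimension of the trajectory].** *Under Assumption 1, the map $\mathcal R$ has rank at most $CL^{10}$, and*
$$
\sup_{t\le T}|c(t)-\mathcal Rc(t)|\le\varepsilon,\qquad |\mathcal Rh|\le e^{CL^9}\sup_{q>0}|\phi_h(q)| .
\tag{2}
$$
*Conversely, every linear space that approximates all $c(t)$, $t\le T$, within $1/2$ has dimension at least $C^{-1}\ln T$.*

### D. The reduced system

Computing the parameters requires stability, which we prove for two families of kernels.

**Assumption 2 [Dissipative kernels].** The kernel is symmetric and is a finite sum $K(x,y)=\sum_{a\in\mathcal E}w_ax^ay^{\lambda-a}$ with $w_a>0$. One of the following holds:

- **(a)** $\mathcal E=\{\mu,\nu\}$ with $0\le\mu\le\nu$ and $\lambda=\mu+\nu\le\frac12$. In this case we set $\beta=\frac32$.
- **(b)** $\mathcal E\subset[-\frac13,\frac13]$ and $\lambda\ge0$. In this case we set $\beta=\frac43$.

Assumption 2 implies Assumption 1 with $\mu=\min\mathcal E$ and $\nu=\max\mathcal E$. Case (a) contains the three kernels of [9]. Case (b) contains the Brownian kernel $(x^{1/3}+y^{1/3})(x^{-1/3}+y^{-1/3})$.

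We introduce the inner product and norm
$$
\langle g,h\rangle=\int_0^\infty\phi_g\phi_h\,q^{-1-\beta}dq,\qquad\|h\|^2=\langle h,h\rangle .
$$
Its matrix is explicit:
$$
\langle\mathbf e_i,\mathbf e_j\rangle=\Gamma(-\beta)\,G_{ij},\qquad G_{ij}=(i+j)^\beta-i^\beta-j^\beta .
$$
Other norms based on the Laplace transform have been used for solvable and nearly constant kernels [14, 15].

Given an integer $p\ge2$, let $N$ be the least power of two exceeding $Cp\,s(T)$. Let $\mathcal G$ be the set of positive integers below $N$ that have at most $\lceil\log_2 8p\rceil$ significant binary digits. Binary grids of this kind were used in [16]. The space $V=\operatorname{span}\{\mathbf e_k:k\in\mathcal G\}$ has dimension $d\le Cp\ln(pT)$. The Galerkin projection of (1) onto $V$ is
$$
\sum_{j\in\mathcal G}G_{ij}\dot u_j=G_{i1}+\frac12\sum_{j,l\in\mathcal G}K_{jl}\,(G_{i,j+l}-G_{ij}-G_{il})\,u_ju_l\quad(i\in\mathcal G),\qquad u(0)=\mathbf e_1 .
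\tag{3}
$$

**Theorem 2 [Reduced system].** *Let Assumption 2 hold and let $p\ge C\ln T$. The solution of (3) exists on $[0,T]$, and*
$$
\sup_{t\le T}\,\sup_{q>0}|\phi_{u(t)}(q)-\phi_{c(t)}(q)|\le e^{-p/4}.
$$
*Thus $O(L^2)$ equations determine the generating function within $\varepsilon$. With $p=\lceil CL^9\rceil$, the system has $O(L^{10})$ equations and $\sup_{t\le T}|\mathcal Ru(t)-c(t)|\le2\varepsilon$.*

## III. Prediction of aggregation kinetics

### A. The integrator

A small system can still need many time steps. To avoid this, fix an integer $n\ge C\ln T$ and put
$$
p=10n,\qquad \delta=n^{-C},\qquad t_j=(1+\delta)^j-1,\qquad I_j=[t_j,t_{j+1}],
$$
with an integer exponent in $\delta$. Enlarging $T$ by a factor of at most two, we may assume $T=t_J$. The number of intervals satisfies $J\le n^{C}$.

On each $I_j$ the approximation $u_j$ is a polynomial in $t$ of degree less than $n$ with values in $V$. The first piece $u_0$ is the Taylor polynomial of $c$ at $t=0$. It is obtained recursively from (1) and involves only sizes $k\le n$.

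For $j\ge1$, let $g=u_{j-1}$, continued as a polynomial to $I_j$. This is the prediction. The corrected piece $u_j$ minimizes
$$
\mathcal J(v)=\|v(t_j)-g(t_j)\|^2+e^{2n}\int_{I_j}\big\|\dot v-2Q(g,v)+Q(g,g)-\mathbf e_1\big\|^2dt
\tag{4}
$$
over all such polynomials $v$. This is a linear least-squares problem with $nd$ unknowns.

Combining extrapolation with a correction in a scheme of "large steps" [17] was suggested in [9]. Polynomials of high degree on geometric time meshes are familiar from linear parabolic problems [18].

### B. Computational cost and error estimates

**Theorem 3 [Polylogarithmic cost].** *Let Assumption 2 hold, with rational exponents and weights. Given $T$ and $\varepsilon$, a deterministic algorithm produces, in $O(L^C)$ bit operations, a representation of a function $\tilde c$ such that*
$$
\sup_{0\le t\le T}\ \sum_{k=1}^\infty k\,|\tilde c_k(t)-c_k(t)|\le\varepsilon .
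$$
*Any value $\tilde c_k(t)$, with $t$ rational, can then be evaluated in time polynomial in $L$ and in the lengths of $k$ and $t$.*

The algorithm is (4) with $n=\lceil CL^9\rceil$, followed by the map $\mathcal R$. The stated cost includes all precomputation and the use of finite precision. Since $T$ and $\varepsilon$ take about $L$ digits to write down, the solution is computed in polynomial time in the usual sense.

## IV. Discussion

The exponents above are not optimized, and we have not run numerical experiments. Theorem 3 is a statement about complexity, and we do not claim that this integrator is faster than existing codes at moderate horizons. System (3) with $O(L^2)$ equations is closer to practical use, although its Gram matrix calls for extended precision. Unlike the data-driven method of [9], ours needs to know the kernel.

Theorem 1 uses no stability, and so covers every kernel satisfying Assumption 1. Theorems 2 and 3 rest on the dissipation inequality of Lemma 3, which we have proved only under Assumption 2. Non-local kernels, including the ballistic one, are outside both assumptions. For such kernels, persistent oscillations have been observed in systems with a source and a cutoff [19], so smoothness in $\ln t$ should not be taken for granted.

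## V. Conclusion

The low dimensionality observed in [7, 9] is a provable property of driven aggregation with local analytic kernels. The required linear dimension lies between $\ln T$ and a fixed power of $\ln(T/\varepsilon)$. For the kernels tested in [9] and for Brownian coagulation, the reduced dynamics are given by the explicit system (3). The whole solution can then be computed at a cost polynomial in $\ln(T/\varepsilon)$.

## Appendix

We write $A\lesssim A'$ for $A\le CA'$, and $a_+=\max(a,0)$. All sequences decay faster than any power. We put $h^{[a]}=(k^ah_k)_{k\ge1}$ and $B(z)=z/(e^z-1)$, so that $1-z/2\le B(z)\le\min(1,1/z)$. Assumption 1 implies
$$
-1<\mu\le\nu<\kappa<1+\mu,\qquad 0<\kappa<1,\qquad \mu_++\nu_+<1,\qquad 2\kappa-\lambda=1 .
$$
We use repeatedly the identity
$$
\phi_{Q(g,h)}(q)=-\frac12\sum_{i,j}K_{ij}g_ih_j(1-e^{-qi})(1-e^{-qj}).
\tag{5}
$$

### A. A priori bounds

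**Lemma 1.** *Under Assumption 1, the following hold for all $t\ge0$ and $Y,q>0$.*

*(i) For fixed $a<\kappa$, $\sum_{k\ge Y}k^ac_k\lesssim Y^{a-\kappa}$. For fixed $a>\kappa$, $\sum_{k\le Y}k^ac_k\lesssim Y^{a-\kappa}$. Moreover, $\phi_{c^{[a]}}(q)\lesssim q^{\kappa-a}$ for $a\in[\mu,\nu]$, and $|\phi_{\dot c}(q)|\lesssim q$.*

*(ii) We have $c_1\gtrsim1$. There is a fixed $\vartheta\in(0,1)$ such that, for $1\le Y\le s(t)$,*
$$
\sum_{\vartheta Y\le k\le Y/\vartheta}c_k\gtrsim Y^{-\kappa},\qquad\sum_{k\le Y}k^{2+\mu}c_k\gtrsim Y^{2+\mu-\kappa}.
$$

*(iii) $\sum_{k\ge Y}c_k\lesssim Y^{-\kappa}e^{-Y/(Cs(t))}$.*

*(iv) For $t\le T$, $n\ge1$ and $0\le j\le n$, the time derivatives satisfy*
$$
\sum_ke^{k/(Cs(T))}|c_k^{(j)}(t)|\lesssim j!\,(Cn\,s(T))^j .
$$

*Proof.* Write $\phi=\phi_c$ and $A_a=\phi_{c^{[a]}}$. By (5), the quantity $1-e^{-q}-\partial_t\phi$ lies between two constant positive multiples of $A_\mu A_\nu$.

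*Part 1.* The ratio $\phi/q^\kappa$ is at most $1$ initially. It tends to zero as $q\to0$ or $q\to\infty$, locally uniformly in $t$. Suppose it first reaches a level $C_1>1$ at $(q,t)$. There $\partial_t\phi\ge0$ and $q\partial_q\phi=\kappa\phi$.

We have $1-B(z)\le z^a$ for $a\in[0,1]$, and $B(z)\le z^a$ for $a\in[-1,0]$. Multiply these by $c_k(1-e^{-z})$ with $z=qk$ and sum over $k$. This gives, respectively,
$$
q^aA_a\ge\phi-q\partial_q\phi=(1-\kappa)\phi,\qquad q^aA_a\ge q\partial_q\phi=\kappa\phi .
$$
Hence $\partial_t\phi\le q(1-C_1^2/C)$, which is impossible for large $C_1$. So $\phi\lesssim q^\kappa$, and $\sum_{k\ge Y}c_k\lesssim Y^{-\kappa}$. Dyadic summation gives the moment bounds in (i). Splitting sums at $k=1/q$ gives the remaining bounds.

*Part 2.* By (i), $\dot c_1\ge1-Cc_1$, so $c_1\gtrsim1$. Split the sum defining $A_a$ at $\vartheta/q$ and $1/(\vartheta q)$. For $a\in\{\mu,\nu\}$ and some $\gamma>0$, we obtain
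$$
A_a\le C\vartheta^{\gamma}q^{\kappa-a}+\vartheta^{-1}q^{-a}\phi .
$$
Thus there is $\rho\in(0,\frac14]$ such that $q\le1$ and $\phi\le\rho q^\kappa$ imply $\partial_t\phi\ge q/4$. It follows that $\phi\ge\min(\rho q^\kappa,(1+t)q/4)$ for $q\le1$. In particular $\phi\ge\rho q^\kappa$ for $1/s(t)\le q\le1$.

Splitting the sum defining $\phi(1/Y)$ in the same way proves the first bound in (ii). The second follows by applying the first at $\vartheta Y$ if $\vartheta Y\ge1$, and from $c_1\gtrsim1$ otherwise.

*Part 3.* Fix $M\ge2$ and put
$$
E(z)=\sum_{j=2}^Mz^j/j!,\qquad \psi(r,t)=\sum_kc_kE(rk),\qquad \psi_1=r\partial_r\psi\ge\psi .
$$
Then $E(z+z')-E(z)-E(z')\le E'(z)E'(z')$. Also $E'(z)\le2z$ for $z\le1$, and $E'(z)\le3E(z)$ for $z\ge1$. By (i) and Hölder's inequality, for $a\in\{\mu,\nu\}$,
$$
\sum_kc_k(rk)^aE'(rk)\lesssim(r^\kappa+\psi)^{1-a_+}(r^\kappa+\psi_1)^{a_+}.
$$
Since $\mu_++\nu_+<1$, for $r\le1$ we get
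$$
\partial_t\psi\le Cr^{-\lambda}(r^\kappa+\psi)(r^\kappa+\psi_1)+r,
$$
with $C$ independent of $M$.

Fix $t_*\ge0$. Put $r_0=\theta/s(t_*)$ and $r(t)=r_0(2-t/(1+t_*))$ for $t\le t_*$. As long as $\psi(r(t),t)\le r_0^\kappa$,
$$
\frac d{dt}\psi(r(t),t)\le Cr_0+\frac{C\theta^{1-\kappa}-1/2}{1+t_*}\,\psi_1 .
$$
For small $\theta$ this gives $\psi\le Cr_0(1+t_*)=C\theta^{1-\kappa}r_0^\kappa<r_0^\kappa$. The bound therefore persists up to $t_*$. Letting $M\to\infty$ yields
$$
\sum_kc_k(t)(e^{r_0k}-1-r_0k)\le r_0^\kappa\qquad(t\le t_*).
$$
Together with (i), this proves (iii).

*Part 4.* Take $t_*=T$ and write $|h|_r=\sum e^{rk}|h_k|$. Part 3 gives $|c|_{r_0}\lesssim1$. Since $K_{ij}\lesssim i+j$, we have $|Q(g,h)|_{r'}\lesssim(r-r')^{-1}|g|_r|h|_r$ for $0\le r'<r$. The numbers $a_j=|c^{(j)}|_{r_0(1-j/2n)}/j!$ therefore satisfy
$$
(j+1)a_{j+1}\le Cn\,s(T)\sum_{i=0}^ja_ia_{j-i}+3\delta_{j,0}.
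$$
Induction gives (iv). $\square$

### B. Regularity in the cluster size

Let $\mathcal B(m,b)$ be the set of complex functions $f\in C^m(\mathbb R)$ with $|f^{(j)}|\le b^j$ for $0\le j\le m$. By Leibniz's rule,
$$
\mathcal B(m,b)\cdot\mathcal B(m,b')\subset\mathcal B(m,b+b').
$$
We use the classical cutoff obtained by repeated convolution [20]. Let $\chi$ be the distribution function of the mean of $n+1$ independent uniform variables on $[0,1]$. It is an explicit spline that vanishes on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and belongs to $\mathcal B(n,4n)$.

**Lemma 2.** *Let Assumption 1 hold. Suppose that $|\xi|\le\pi$ and $X|\xi|\ge Cn^9$, and that $f\in\mathcal B(n,4n/X)$ is supported in $[X,6X]$. Then*
$$
\Big|\sum_kc_k(t)f(k)e^{\mathrm i\xi k}\Big|\lesssim e^{-n}\qquad\text{for all }t\ge0 .
$$

*Proof.* Collisions with small clusters damp the oscillation, while collisions of two large clusters multiply two small factors. We turn these two effects into a recursion.

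Put $\ell=X/(n+1)$ and $b=C_1n/\ell$, with $C_1$ large. For $0\le m\le n$, define
$$
\varepsilon_m=\ell^\kappa\sup\Big|\sum_kc_k(t)f(k)e^{\mathrm i\xi k}\Big| .
$$
The supremum is over all $t\ge0$ and all $f\in\mathcal B(m,(n+1-m)b)$ supported in $[(m+1)\ell,6X]$. Lemma 1(i) gives $\varepsilon_m\le C_2$. It suffices to prove $\varepsilon_m\le e^3C_2e^{-m}$. This is clear for $m\le3$, so fix $m\ge4$ and an admissible $f$.

*Part 1: damping.* Let $Y=\max(1,1/|\xi|)\le\ell$, and define $\tau_0$ by $s(\tau_0)=Y$. Up to time $\tau_0$, Lemma 1(iii) gives
$$
\ell^\kappa\sum_{k\ge\ell}c_k\le Ce^{-\ell|\xi|/C}.
\tag{6}
$$
We may therefore assume $t>\tau_0$. Put $\bar\zeta(y)=\chi(y/\ell-1)$, $\zeta=1-\bar\zeta$, and
$$
\Sigma(x,\tau)=\sum_yK(x,y)c_y(\tau)\big(1-\zeta(y)e^{\mathrm i\xi y}\big).
$$
Let $x\ge\ell$ and $\tau\ge\tau_0$. Every term has nonnegative real part. Keeping the terms with $y\le Y$ and using Lemma 1(ii), we obtain
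$$
\operatorname{Re}\Sigma(x,\tau)\gtrsim x^\nu\xi^2Y^{2+\mu-\kappa}\gtrsim x^\nu|\xi|^{\kappa-\mu}.
$$
On the other hand, $|1-\zeta(y)e^{\mathrm i\xi y}|\le2\min(1,|\xi|y)$. For complex $z$ with $|z-x|\le x/C$, Lemma 1(i) gives
$$
|\Sigma(z,\tau)|\lesssim x^\nu|\xi|^{\kappa-\mu}+x^\mu|\xi|^{\kappa-\nu}\lesssim x^\nu|\xi|^{\kappa-\mu}.
$$
By Cauchy's estimate, the lower bound on the real part persists on a smaller disc of radius comparable to $x$. For $x\in[\ell,6X]$ we have $x^\nu\gtrsim\ell^\nu/n$. Hence, on these discs,
$$
\operatorname{Re}\Sigma\ge\gamma:=\frac{\ell^\nu|\xi|^{\kappa-\mu}}{Cn}.
$$
Cauchy's estimates now give, for $\tau_0\le\tau\le t$,
$$
f_\tau:=f\exp\Big(-\int_\tau^t\Sigma(\cdot,\tau')\,d\tau'\Big)\in e^{-\gamma(t-\tau)}\,\mathcal B\big(m,(n+2-m)b\big).
$$

*Part 2: recursion.* If $x+y\ge5\ell$, then $1=\zeta(x)+\zeta(y)+\bar\zeta(x)\bar\zeta(y)$. Insert this into the gain term of (1). Since $f_\tau(1)=0$, we find
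$$
\begin{aligned}
\frac d{d\tau}\sum_xc_xe^{\mathrm i\xi x}f_\tau(x)
={}&\sum_{x,y}c_xc_ye^{\mathrm i\xi(x+y)}\zeta(y)K(x,y)\,[f_\tau(x+y)-f_\tau(x)]\\
&+\frac12\sum_{x,y}c_xc_ye^{\mathrm i\xi(x+y)}\bar\zeta(x)\bar\zeta(y)K(x,y)f_\tau(x+y).
\end{aligned}
\tag{7}
$$

In the first sum $y\le2\ell$. For $x\in[\ell,6X]$ and $j\le n$, we have $|\partial_x^jK(x,y)|\lesssim n\ell^\nu y^\mu b^j$. The function $x\mapsto K(x,y)[f_\tau(x+y)-f_\tau(x)]$ is therefore $Cn^3\ell^{\nu-1}y^{1+\mu}e^{-\gamma(t-\tau)}$ times a function admissible for $\varepsilon_{m-2}$. Summing over $y$ with Lemma 1(i) bounds the first sum by
$$
Cn^3\ell^{\lambda-2\kappa}\varepsilon_{m-2}\,e^{-\gamma(t-\tau)}.
$$

In the second sum, write $\bar\zeta=\sum_{j=0}^{m-3}\rho_j$, where
$$
\rho_j(y)=\chi(y/\ell-1-j)-\chi(y/\ell-2-j)\quad(j<m-3),\qquad\rho_{m-3}(y)=\chi(y/\ell-m+2).
$$
The function $\bar\zeta(x)\rho_j(y)K(x,y)f_\tau(x+y)$ is supported in
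$$
[(m-2-j)\ell,6X]\times[(j+1)\ell,6X].
$$
On $[\ell,6X]^2$ we have $K\lesssim n\ell^\lambda$. The mixed derivatives of this function of total order $i\le m$ are therefore bounded by
$$
Cn\ell^\lambda e^{-\gamma(t-\tau)}\big((n+4-m)b\big)^i .
$$
Apply the definition of $\varepsilon_j$ in $y$ to each of its first $m-3-j$ derivatives in $x$, and to the function itself. Then apply the definition of $\varepsilon_{m-3-j}$ in $x$. The contribution of $\rho_j$ is at most
$$
Cn\ell^{\lambda-2\kappa}\varepsilon_j\varepsilon_{m-3-j}\,e^{-\gamma(t-\tau)}.
$$

Integrate (7) from $\tau_0$ to $t$ and use (6). Since $\kappa-\mu\ge\frac12$, we arrive at
$$
\varepsilon_m\le Ce^{-\ell|\xi|/C}+C(\ell|\xi|)^{-1/2}\Big(n^4\varepsilon_{m-2}+n^2\sum_{j=0}^{m-3}\varepsilon_j\varepsilon_{m-3-j}\Big).
$$
By hypothesis, $\ell|\xi|$ exceeds $n^8$ times a constant as large as we wish. Induction on $m$ gives $\varepsilon_m\le e^3C_2e^{-m}$. $\square$

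*Proof of Theorem 1.* Put $X=X_k$ and $f(x)=\chi(2x/X-1)-\chi(x/X-2)$. This function equals $1$ at $k$, is supported in $[X/2,3X]$, and lies in $\mathcal B(n,8n/X)$.

Let $R=\lceil Cn^9\rceil$ and $\Xi=\min(\pi,R/X)$. Apply Fourier inversion to the sequence $f(j)c_j$. By Lemma 2, the frequencies $\Xi<|\xi|\le\pi$ contribute $O(e^{-n})$. Hence
$$
c_k=\sum_jc_jF(j)+O(e^{-n}),\qquad F(x)=f(x)\frac{\sin\Xi(x-k)}{\pi(x-k)}\in\mathcal B(n,2R/X).
$$
The function $H(z)=F(-X\ln z)$ on $[0,1]$ is supported in $[e^{-3},e^{-1/2}]$. The identity $z^nH^{(n)}=\prod_{i=0}^{n-1}(-X\partial_x-i)F$ gives $|H^{(n)}|\le(CR)^n$.

By Jackson's theorem [21], for $m\ge2n$ the best polynomial approximation of degree $m$ has error at most $(C/m)^n\sup|H^{(n)}|$. Take $m=\lceil CR\rceil$. Let $\mathcal P$ interpolate $H$ at the $m+1$ Chebyshev extreme points of $[0,1]$, whose Lebesgue constant is $O(\ln m)$. Then $|\mathcal P-H|\lesssim e^{-n}$ and $\mathcal P(1)=0$.

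We can therefore write $\mathcal P(z)=\sum_{l=1}^m\alpha_l(k)(1-z^l)$. Since $\mathcal P$ is bounded on $[0,1]$, its expansion in shifted Chebyshev polynomials gives $\sum_l|\alpha_l(k)|\le C^m$. Finally,
$$
\sum_jc_j\,\mathcal P(e^{-j/X})=\sum_l\alpha_l(k)\phi_c(l/X),\qquad\sum_jc_j\lesssim1,
$$
which proves the estimate. The construction needs $m+1$ evaluations of an explicit function and one polynomial interpolation. This gives the claim on computing time. $\square$

*Proof of Corollary 1.* By Lemma 1(iii), the sizes $k\ge N_0$ carry mass at most $\varepsilon/2$. By Theorem 1, the other sizes contribute an error at most $CN_0^2e^{-n}\le\varepsilon/2$. The rank is at most $m(1+\log_2N_0)$, and $|\mathcal Rh|\le N_0^2C^m\sup|\phi_h|$. This proves (2) and the rank bound.

By Lemma 1(i) and (iii), nine tenths of the mass lies in the window $[s(t)/C,Cs(t)]$. Choose at least $C^{-1}\ln T$ times in $[0,T]$ whose windows are disjoint. The corresponding vectors $v_j=c(t)/(1+t)$ satisfy $|\sum x_jv_j|\ge\frac45\sum|x_j|$ for all real $x_j$. Any vectors within $1/2$ of them are therefore linearly independent. $\square$

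### C. Dissipation and interpolation inequalities

From now on Assumption 2 holds. Put $\mathcal D_t(h)=-2\langle Q(c(t),h),h\rangle$.

**Lemma 3.** *For every real sequence $h$ and every $t\ge0$,*
$$
\mathcal D_t(h)\gtrsim\int_{1/s(t)}^\infty\min(q^{1-\kappa},q^{-2})\,\phi_h(q)^2\,q^{-1-\beta}dq\ \ge0 .
$$

*Proof.* Write $\phi=\phi_h$. By (5),
$$
\mathcal D_t(h)=\sum_yc_y\sum_{a\in\mathcal E}w_ay^{\lambda-a}\,\mathcal I_a(h),\qquad \mathcal I_a(h)=\int_0^\infty b\,\phi\,\phi_{h^{[a]}}\,q^{-1-\beta}dq,
$$
where $b(q)=1-e^{-qy}$.

*Part 1: a single exponent.* Let $0<a\le\beta-1$. We start from
$$
k^a=\frac a{\Gamma(1-a)}\int_0^\infty(1-e^{-rk})r^{-1-a}dr .
$$
It gives
$$
\begin{aligned}
\frac{\Gamma(1-a)}a\,\phi_{h^{[a]}}(q)&=\int_0^\infty[\phi(q)+\phi(r)-\phi(q+r)]\,r^{-1-a}dr\\
&=U(q)+q^{-a}\Big[\frac{\phi(q)}a+\int_1^\infty\big(\phi(q)-\phi(qv)\big)n_a(v)\,dv\Big],
\end{aligned}
$$
where $U(q)=\int_0^q\phi(r)r^{-1-a}dr$ and $n_a(v)=(v-1)^{-1-a}-v^{-1-a}>0$.

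The term $U$ contributes a positive multiple of $\int b\,q^{a-\beta}UU'\,dq$. This is nonnegative after integration by parts, because $b\,q^{a-\beta}$ is decreasing and the boundary terms vanish.

For the other terms, put $\sigma=(\beta+a)/2\le1$ and use
$$
\phi(q)\phi(qv)\le\tfrac12v^\sigma\phi(q)^2+\tfrac12v^{-\sigma}\phi(qv)^2 .
$$
In the last term substitute $q\mapsto q/v$. We do this first for $v$ bounded away from $1$, and then pass to the limit. The result is
$$
\mathcal I_a\ge\frac1{\Gamma(1-a)}\int_0^\infty b\,\phi^2q^{-1-\beta-a}\Big[1+a\int_1^\infty\Big(1-\frac{v^\sigma}2-\frac{v^\sigma}2\frac{b(q/v)}{b(q)}\Big)n_a(v)\,dv\Big]dq .
$$
Since $b$ is concave, $b(q/v)/b(q)\le1-B+B/v$ with $B=B(qy)$. The expression in the large parentheses is thus at least
$$
(1-B/2)(1-v^\sigma)+(B/2)(1-v^{\sigma-1})\ge(1-B/2)(1-v^\sigma).
$$
Consequently,
$$
\mathcal I_a\ge\int_0^\infty\theta_a(qy)\,b\,\phi^2q^{-1-\beta-a}dq,\qquad\theta_a(z)=\frac{1-(1-B(z)/2)S_a}{\Gamma(1-a)},
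\tag{8}
$$
where $S_a=a\int_1^\infty(v^\sigma-1)n_a\,dv$. Expanding $n_a$ in powers of $1/v$ and summing the beta series gives
$$
S_a=\sum_{j\ge1}\frac{(a)_j}{j!}\,\frac{\beta+a}{2j+a-\beta}=\frac\sigma{\sigma-a}+\sigma\,\frac{\Gamma(a-\sigma)\Gamma(1-a)}{\Gamma(1-\sigma)} .
\tag{9}
$$
Here $(a)_j=a(a+1)\cdots(a+j-1)$. Inequality (8) also holds for $a=0$, with $S_0=0$.

*Part 2: case (b).* Each term of the series (9) increases with $a$. For $0\le a\le\frac13$ we therefore have
$$
S_a\le S_{1/3}=\frac53\Big(1-\frac{\sqrt\pi\,\Gamma(2/3)}{\Gamma(1/6)}\Big)=0.948\ldots<1,
$$
so $\theta_a\gtrsim1$. For negative $a$, note that $\mathcal I_a(h)=\mathcal I_{-a}(h^{[a]})\ge0$. We keep only the term $a=\nu\ge0$ and put
$$
\Theta(z)=(1-e^{-z})z^\mu\theta_\nu(z).
$$

*Part 3: case (a).* Now
$$
\frac{S_a}a=\sum_{j\ge1}\frac{(1+a)_{j-1}}{j!}\,\frac{3+2a}{4j-3+2a}.
$$
Every term is convex in $a\in[0,\frac12]$. This is immediate for $j=1$. For $j\ge2$, the factor $(1+a)(3+2a)/(4j-3+2a)$ and each remaining linear factor are positive, increasing and convex.

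The sum is at most $3.75$ at $a=0$, and it equals $4$ at $a=\frac12$ by (9). Hence $S_a\le4a$, with strict inequality for $0<a<\frac12$. As $\mu\le\frac14$, it follows that $S_\mu<1$. Put
$$
\Theta(z)=(1-e^{-z})\big(z^\nu\theta_\mu(z)+z^\mu\theta_\nu(z)\big).
$$
Because $\Gamma(1-\mu)\le\Gamma(1-\nu)$, the function $\Theta$ is at least $(1-e^{-z})z^\mu/\Gamma(1-\nu)$ times
$$
z^{\nu-\mu}\big[1-(1-B/2)S_\mu\big]+1-(1-B/2)S_\nu .
$$
For $z\le1$, use $1-B/2\le\frac12+\frac z4$. The expression is at least
$$
z(1-3\mu)+1-2\nu-\nu z\ge z(2-3\lambda)>0 .
$$
For $z\ge1$, it is at least $2-4\lambda(1-B/2)>0$. As $z\to\infty$, it diverges if $\nu>\mu$ and stays above $2(1-S_\mu)$ if $\nu=\mu$.

*Part 4.* In both cases $\Theta$ is positive and continuous on $(0,\infty)$, with $\Theta(z)\gtrsim1/z$ for $z\ge1$, and
$$
\mathcal D_t(h)\gtrsim\int_0^\infty q^{-\lambda}\sum_yc_y\Theta(qy)\,\phi^2q^{-1-\beta}dq .
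$$
By Lemma 1(ii), the sum over $y$ is $\gtrsim q^\kappa$ for $1/s(t)\le q\le1$. For $q\ge1$ it is $\gtrsim1/q$, from the term $y=1$. Since $\kappa-\lambda=1-\kappa$, the lemma follows. $\square$

For $0<\sigma<1$ and $\Lambda\ge1$, define
$$
\mathcal N_\sigma(h)^2=\int_0^\infty\phi_h^2\,q^{-1-2\sigma}dq,\qquad\|h\|_\Lambda=\|h\|+e^{-\Lambda}|h| .
$$
Thus $\|h\|=\mathcal N_{\beta/2}(h)\lesssim|h|$.

**Lemma 4.** *Fix $\sigma\in(0,1)$ and $a\le\frac12$ with $0<\sigma-a<1$. For all $\Lambda\ge1$,*
$$
\mathcal N_\sigma(h)^2\lesssim\int_0^{2\Lambda}\phi_h^2\,q^{-1-2\sigma}dq+e^{-2\Lambda}|h|^2,
\tag{10}
$$
$$
\sup_qq^{a-\sigma}|\phi_{h^{[a]}}(q)|+\mathcal N_{\sigma-a}(h^{[a]})\lesssim\Lambda\,\mathcal N_\sigma(h)+e^{-\Lambda}|h| .
\tag{11}
$$
*Moreover,*
$$
\sup_q|\phi_h(q)|\lesssim\Lambda^3\|h\|_\Lambda,\qquad\|Q(g,h)\|\lesssim\Lambda^4\|g\|_\Lambda\|h\|_\Lambda .
\tag{12}
$$

*Proof.* On $[\Lambda,\infty)$, the function $\phi_h$ is within $e^{-\Lambda}|h|$ of a constant. Comparing the integrals over $[\Lambda,2\Lambda]$ and $[2\Lambda,\infty)$ gives (10).

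Let $z=\sigma+\mathrm i\tau$ and $\hat h(z)=\sum h_kk^z$, so that $|\hat h(z)|\le|h|$. Then
$$
\int_0^\infty\phi_{h^{[a]}}(q)\,q^{a-z-1}dq=-\Gamma(a-z)\hat h(z).
$$
By Mellin inversion and Plancherel's theorem, the two terms on the left of (11) are controlled by the $L^1(d\tau)$ and $L^2(d\tau)$ norms of this function. Stirling's formula gives
$$
|\Gamma(a-z)|\lesssim(1+|\tau|)^{1/2}|\Gamma(-z)|,\qquad|\Gamma(a-z)|\lesssim e^{-3|\tau|/2}.
$$
Use the first bound for $|\tau|\le\Lambda$ and the second elsewhere. This proves (11).

If $\sigma\le\beta/2$, then (10) and (11) bound the left side of (11) by $C\Lambda^2\|h\|_\Lambda$. Taking $a=0$ and $\sigma=\frac12$ proves the first part of (12) for $q\le\Lambda$. For larger $q$, use again that $\phi_h$ is nearly constant.

For the second part, put $\sigma_a=(2a+\lambda+\beta)/4$ and $a'=\lambda-a$. In both cases of Assumption 2, we have $0<\sigma_a\le\beta/2$ and $0<\sigma_a-a<1$ for $a\in\mathcal E$. Also $(\sigma_a-a)+(\sigma_{a'}-a')=\beta/2$. Hence (5) gives
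$$
\|Q(g,h)\|\lesssim\sum_{a\in\mathcal E}\ \sup_qq^{a-\sigma_a}|\phi_{g^{[a]}}|\cdot\mathcal N_{\sigma_{a'}-a'}(h^{[a']}),
$$
and (12) follows. $\square$

### D. Regularity in time

**Lemma 5.** *For $t\ge0$ and every integer $n\ge\max(2,\ln(1+t))$,*
$$
\|c^{(n)}(t)\|\le\Big(\frac{n^C}{1+t}\Big)^n .
$$

*Proof.* For $t\le4$ this follows from Lemma 1(iv). Fix a time $t_*>4$ and put $s=s(t_*/4)$. Then $s^{1-\kappa}$ is comparable to $t_*$, and $s\le e^{Cn}$. In this proof, $P$ denotes quantities of the form $n^C$, with $C$ independent of the indices $i,j$ below.

For $\tau\in[\frac14,1]$ and $1\le j\le n$, set
$$
v_j(\tau)=s^{\kappa-\beta/2}\,\frac{t_*^j}{j!}\,c^{(j)}(t_*\tau),\qquad x_j=\|v_j\|,\qquad y_j^2=1+x_j^2+t_*\mathcal D_{t_*\tau}(v_j),
$$
and put $f_j=\sum_{i=1}^{j-1}y_iy_{j-i}$. Lemma 1(iv) gives $|v_j|\le e^{Cn^2}$. Choose $\Lambda=Cn^2$ so that $e^{-\Lambda}|v_j|\le1/s$.

*Part 1: energy inequalities.* Put $\varrho=(\beta-1+\kappa)/2$ and $\sigma_*=(\beta+\lambda)/3$. In both cases of Assumption 2, we have $\varrho\le\sigma_*\le\beta/2$. Also $\varrho-a$ and $\sigma_*-a$ lie in $(0,1)$ for all $a\in\mathcal E$.

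For $\sigma\in\{\varrho,\sigma_*\}$ we have
$$
q^{\beta-2\sigma}\le s^{2\sigma-\beta}\max\big(1,(qs)^{1-\kappa}\big).
$$
Lemma 3 and (10) therefore give
$$
\mathcal N_\sigma(v_j)\le Ps^{\sigma-\beta/2}y_j .
\tag{13}
$$
The same bound holds for the left side of (11) with $h=v_j$.

If $\sigma_1+\sigma_2+\sigma_3=\beta+\lambda$, then (5) and the Cauchy–Schwarz inequality give
$$
|\langle Q(g,h),\tilde h\rangle|\lesssim\sum_{a\in\mathcal E}\sup_qq^{a-\sigma_1}|\phi_{g^{[a]}}|\cdot\mathcal N_{\sigma_2-a'}(h^{[a']})\,\mathcal N_{\sigma_3}(\tilde h).
$$
Use this with the exponents $(\kappa,\varrho,\varrho)$ and Lemma 1(i), and again with $(\sigma_*,\sigma_*,\sigma_*)$. Since $2\kappa-\lambda=1$, all powers of $s$ cancel:
$$
t_*|\langle Q(c,v_i),v_j\rangle|\le Py_iy_j,\qquad t_*s^{\beta/2-\kappa}|\langle Q(v_i,v_l),v_j\rangle|\le Py_iy_ly_j .
$$
Differentiating (1) gives
$$
v_j'=2t_*Q(c,v_j)+t_*s^{\beta/2-\kappa}\sum_{i=1}^{j-1}Q(v_i,v_{j-i}),
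$$
and $v_j'=(j+1)v_{j+1}$ for $j<n$. Pairing with $v_j$ and with $v_{j+1}$, we obtain
$$
\tfrac12(x_j^2)'+y_j^2\le1+x_j^2+Pf_jy_j\qquad(j\le n),
\tag{14}
$$
$$
x_{j+1}^2\le P(y_j+f_j)\,y_{j+1},\qquad y_j^2\le P(1+x_j^2+x_jx_{j+1}+f_j^2)\qquad(j<n).
\tag{15}
$$
The last inequality follows from (14), since $|(x_j^2)'|\le2n\,x_jx_{j+1}$.

*Part 2: the first derivative.* We use Schonbek's frequency splitting [22]. By Lemma 1(i), $|\phi_{v_1}|\lesssim s^{1-\beta/2}q$. Split the integral defining $x_1^2$ at $q=A/s$, where $A\ge1$, and use (13) with $\sigma=\varrho$ for the upper part. This gives
$$
x_1^2\le CA+PA^{\kappa-1}y_1^2 .
$$
Taking $A$ to be a large power of $n$, we obtain $y_1^2\ge(1+4\Lambda)x_1^2-P$. As $f_1=0$, inequality (14) becomes $(x_1^2)'\le P-8\Lambda x_1^2$. Since $x_1(\frac14)\lesssim e^\Lambda$, it follows that $x_1\le P$ on $[\frac12,1]$.

*Part 3: higher derivatives.* Let $\mathcal T_j=[\frac12+\frac j{2n},1]$ and
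$$
Z_0=\sup_{\mathcal T_0}\max(1,x_1)\le P,\qquad Z_j=\sup_{\mathcal T_j}\max(x_{j+1},y_j)\quad(1\le j<n).
$$
We claim that
$$
Z_j\le PA_j,\qquad A_j=Z_{j-1}+\sum_{i=1}^{j-1}Z_iZ_{j-i}+\sum_{i=2}^{j-1}Z_iZ_{j+1-i}.
\tag{16}
$$
Work on $\mathcal T_{j-1}$, and write $x=x_{j+1}$, $y=y_{j+1}$ and $A=A_j$. There $x_j,f_j\le A$, so (15) gives $y_j^2\le PA(A+x)$.

Next, $f_{j+1}\le P(A+x)$. For $j=1$ this holds because $f_2=y_1^2$ and $A=Z_0\le P$. For $j\ge2$ it holds because $f_{j+1}\le2Z_1y_j+A$, and the case $j=1$ of (16) gives $Z_1\le P$.

Wherever $x\ge A$, the first inequality in (15) yields $y^2\ge x^3/(PA)$. Then (14), with index $j+1$, gives
$$
(x^2)'\le-\frac{x^3}{PA}+Px^2 .
$$
After enlarging $P$, we have $x'\le-x^2/(PA)$ whenever $x\ge PA$. After a time $1/(2n)$, therefore, $x\le PA$ with a further enlarged $P$, whatever the initial value of $x$. The bound on $y_j$ follows, and (16) is proved.

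Let $R$ be a sufficiently large power of $n$. Then (16) gives $Z_1\le R$ and $Z_2\le R^3$. For $j\ge3$, induction gives $A_j\le2nR^{4j-6}$ and $Z_j\le R^{4j-5}$. Thus $x_n(1)\le R^{4n}$, and
$$
\|c^{(n)}(t_*)\|\le n!\,s^{\beta/2-\kappa}R^{4n}\,t_*^{-n}.
$$
Since $s\le e^{Cn}$, the lemma follows. $\square$

### E. Accuracy bounds

Let $\Pi$ be the orthogonal projection onto $V$ for the inner product $\langle\cdot,\cdot\rangle$.

**Lemma 6.** *Let $p\ge C\ln T$. For $t\le T$,*
$$
\|c-\Pi c\|\le e^{-p},\qquad\|\dot c-\Pi\dot c\|\le e^{-p}.
$$
*Moreover, $|h|\le N^{Cd}\|h\|$ for all $h\in V$.*

*Proof.* Let $k<N$ with $k\notin\mathcal G$, and put $X=X_k$. The points of $\mathcal G$ in $[X,2X)$ are equally spaced, and there are at least $4p$ of them. Choose $p$ of them within distance $X/4$ of $k$. Lagrange interpolation of $x\mapsto1-e^{-qx}$ at these points has error at $k$ bounded by
$$
4^{-p}\,\frac{(qX)^p}{p!}\,e^{-qX}\le4^{-p}\min(1,qX).
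$$
The interpolation weights do not depend on $q$. Hence $\|\mathbf e_k-\Pi\mathbf e_k\|\lesssim4^{-p}k$, and
$$
\|h-\Pi h\|\lesssim4^{-p}|h|+\sum_{k\ge N}k|h_k| .
$$
For $h=c$ and $h=\dot c$, Lemma 1(iv) and the choice of $N$ bound this by $Cs(T)^24^{-p}\le e^{-p}$.

For the last assertion, consider the points $1$ and $e^{-i/N}$, $i\in\mathcal G$. They are separated by at least $1/(eN)$. The Lagrange polynomial for the point $e^{-k/N}$ vanishes at $1$. It therefore has the form $\sum_{l=1}^da_l(1-z^l)$, with $\sum|a_l|\le(2eN)^d$. For $h\in V$ this gives $h_k=\sum_la_l\phi_h(l/N)$. By (12),
$$
|h|\lesssim N^2(2eN)^d\Lambda^3\big(\|h\|+e^{-\Lambda}|h|\big).
$$
With $\Lambda=Cd\ln N$, the last term can be absorbed into the left side. $\square$

Below, $P$ denotes quantities of the form $p^C$. By Lemma 6, we can fix $\Lambda=p^C$ so large that, for $t\le T$,
$$
\|h\|_\Lambda\le2\|h\|\quad(h\in V),\qquad\|c-\Pi c\|_\Lambda\le2e^{-p},\qquad\|c\|_\Lambda\lesssim T .
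\tag{17}
$$
With this choice, the factors $\Lambda^3$ and $\Lambda^4$ in (12) are of the form $P$.

*Proof of Theorem 2.* Let $w=u-\Pi c\in V$, so that $w(0)=0$. System (3) says that $\langle\dot u,v\rangle=\langle Q(u,u)+\mathbf e_1,v\rangle$ for all $v\in V$. Therefore
$$
\frac12\frac d{dt}\|w\|^2=-\mathcal D_t(w)+\big\langle2Q(c,\Pi c-c)+Q(u-c,u-c),\,w\big\rangle .
$$
By Lemma 3, (12) and (17),
$$
\frac d{dt}\|w\|\le P\big(Te^{-p}+\|w\|^2\big).
$$
As long as $\|w\|\le e^{-p/2}$, this gives $\|w\|\le2PT^2e^{-p}$. The latter is strictly less than $e^{-p/2}$ when $p\ge C\ln T$. So the solution exists and obeys this bound on all of $[0,T]$.

By (12) and (17), $\sup_q|\phi_u-\phi_c|\le Pe^{-p/2}\le e^{-p/4}$. The remaining claims follow from (2) and $d\le Cp\ln(pT)$. $\square$

*Proof of Theorem 3.* Put $\eta=e^{-p}=e^{-10n}$. Taking the constant in $n\ge C\ln T$ large, we may assume that each of the finitely many products $PT^2$ occurring below is at most $e^{n/4}$.

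*Part 1: comparison polynomials.* Let $\pi_j$ be the Taylor polynomial of $\Pi c$ at $t_j$, of degree $n-1$. Then $u_0=\pi_0$. On $I_{j-1}\cup I_j$ (on $I_0$ if $j=0$) we have
$$
|t-t_j|\le\delta(1+t_j),\qquad 1+t\ge(1+t_j)/2 .
$$
If the exponent in $\delta=n^{-C}$ is large enough, Lemma 5 bounds the Taylor remainders of $\Pi c$ and $\Pi\dot c$ by $\eta$. Lemma 6 and (17) then give, on these intervals,
$$
\|\pi_j-c\|_\Lambda\le4\eta,\qquad\|\dot\pi_j-\dot c\|\le2\eta .
\tag{18}
$$

*Part 2: prediction.* Let $E_j=\sup_{I_j}\|u_j-c\|$. We prove by induction that $E_j\le e^{-8n}$, allowing a rounding error of norm $\eta$ in each $u_j$. Initially $E_0\le5\eta$.

Let $j\ge1$ and $g=u_{j-1}$. On $I_{j-1}$ we have $\|g-\pi_j\|\le2e^{-8n}$. Since $|I_j|\le2|I_{j-1}|$, Chebyshev's bound on the growth of polynomials shows that this increases by at most a factor $10^n$ on $I_j$. By (17) and (18),
$$
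\|g-c\|_\Lambda\le e^{-5n}\quad\text{on }I_j .
\tag{19}
$$

*Part 3: correction.* The quadratic part of (4) is
$$
\mathcal J_0(w)=\|w(t_j)\|^2+e^{2n}\int_{I_j}\|\dot w-2Q(g,w)\|^2dt .
$$
For any $V$-valued polynomial $w$, Lemma 3, (12), (17) and (19) imply
$$
\frac d{dt}\|w\|\le\|\dot w-2Q(g,w)\|+Pe^{-5n}\|w\| .
$$
Gronwall's inequality and the Cauchy–Schwarz inequality give
$$
\sup_{I_j}\|w\|\le(1+e^{-n/2})\,\mathcal J_0(w)^{1/2}.
\tag{20}
$$
In particular, (4) has a unique minimizer $u_j^*$. By the orthogonality property of least squares,
$$
\mathcal J_0(u_j^*-\pi_j)=\mathcal J(\pi_j)-\mathcal J(u_j^*)\le\mathcal J(\pi_j).
$$
The residual of $\pi_j$ in (4) equals
$$
(\dot\pi_j-\dot c)+Q(c-g,c-g)-2Q(g,\pi_j-c).
$$
By (12), (18) and (19), its norm is at most $PT\eta$. Hence
$$
\mathcal J(\pi_j)^{1/2}\le E_{j-1}+4\eta+e^nPT^{3/2}\eta .
$$
Combining this with (18) and (20), and including the rounding error, we obtain
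$$
E_j\le(1+e^{-n/2})\big(E_{j-1}+e^{-17n/2}\big).
$$
There are at most $n^C$ steps. So $E_j\le3(j+1)e^{-17n/2}\le e^{-8n}$, which closes the induction.

*Part 4: cost.* Use the basis $((t-t_j)/|I_j|)^i\,\mathbf e_k$, with $i<n$ and $k\in\mathcal G$. The normal equations of (4) have size $nd\le P$. Each entry is a sum of at most $P$ explicit terms. These terms are built from the coefficients of $g$, the values $K_{il}$ and $G_{il}$ with $i,l\le2N$, and integrals of monomials. All entries are bounded by $e^P$.

The coefficients of a polynomial of degree less than $n$ are at most $C^n$ times its maximum on $[0,1]$. Together with (20) and Lemma 6, this shows that the least eigenvalue of the normal matrix is at least $e^{-P}$. It is therefore enough to compute the entries to $P$ binary places and solve the resulting rational system. Rounding the solution gives a polynomial within $\eta$ of $u_j^*$, in $P$ bit operations. The same cost bound holds for $u_0$, by the Taylor recursion and Lemma 1(iv). All $J$ steps together cost $n^C$ bit operations.

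Let $u=u_j$ on $[t_j,t_{j+1})$, and let $u(T)=u_{J-1}(T)$. By (12) and (17), $\sup_q|\phi_u-\phi_c|\le e^{-n}$ on $[0,T]$. With $n=\lceil CL^9\rceil$, inequality (2) gives $|\mathcal Ru-c|\le2\varepsilon$.

For $k<N_0$, define $\tilde c_k(t)$ by evaluating $(\mathcal Ru(t))_k$ to accuracy $\varepsilon/N_0^2$. For $k\ge N_0$, put $\tilde c_k(t)=0$. Each evaluation involves $m$ sums of $d$ terms and the coefficients of Theorem 1, so it takes polynomial time. The total error is at most $3\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. $\square$
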